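# On the value of one labeled sample per class

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that infinitely many unlabeled samples have revealed the components of an identifiable mixture of $M$ equally likely classes, and that one labeled sample of each class is available to name them. Let $R_1$ be the optimal probability of error and $R^*$ the Bayes risk. For two classes, a theorem of Castelli and Cover gives $R_1\le 2R^*(1-R^*)$, which is also the nearest neighbor bound. We ask what remains of this for more classes. We show that the nearest neighbor bound fails for every $M\ge3$, and that $R_1\le 2R^*$ holds for all densities if and only if $M\le 6$. The best factor valid for all $M$ is $5/2$. More precisely, the closure of the set of possible pairs $(R^*,R_1)$ is $\{R^*\le R_1\le\Phi(R^*)\}$, where $\Phi$ is an explicit concave function with slope $5/2$ at the origin. With $k$ labeled samples per class the best factor is $1+\Theta(k^{-1/2})$, uniformly in $M$, and it is already below $2$ for $k=2$.

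## 1. Introduction

When mixtures are identifiable, unlabeled data determine the decision regions, and labeled data serve only to name them. Castelli and Cover (1995) showed that, for two classes, a single labeled sample then gives risk $2R^*(1-R^*)$. They described as a coincidence the agreement of this expression with the nearest neighbor bound of Cover and Hart (1967), which for $M$ classes is

$$R^*\Big(2-\frac{M}{M-1}R^*\Big). \tag{1}$$

The bound (1) is at most $2R^*$ for every $M$. It is natural to ask whether one example of each class is likewise always enough to come within twice the Bayes risk. We show that it is enough for six classes and not for seven, and we find the sharp bound that holds for any number of classes.

Later work has treated finite unlabeled samples (Ratsaby and Venkatesh, 1995; Castelli and Cover, 1996) and the labeling of clusters by majority vote (Rigollet, 2007); see Mey and Loog (2019) for a survey. The closest paper is that of Dan et al. (2018). They formulate the multiclass problem as the estimation of a permutation, and recover it from order $M\log M$ labeled samples under a gap condition. The multiclass bounds of Maximov et al. (2016), Dong et al. (2023) and Li et al. (2026) contain additive terms that do not vanish with $R^*$ when the number of samples per class is fixed. Bleakley and Ramdas (2026) ask when one example per class suffices to beat chance. To our knowledge, no bound in terms of $R^*$ alone was known in the present model for more than two classes.

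Our setting is as follows. The class densities $f_1,\dots,f_M$ are distinct unknown members of a known family whose finite mixtures are identifiable. The training set contains infinitely many unlabeled samples from $M^{-1}\sum_i f_i$, and $k$ labeled samples from each $f_i$, all independent. A new sample $X_0\sim f_{\theta_0}$, with $\theta_0$ uniform on $\{1,\dots,M\}$, is to be classified. The Bayes risk is

$$R^*=1-\frac1M\int\max_i f_i(x)\,dx .$$

The unlabeled samples reveal the densities in a conventional order $g_1,\dots,g_M$, so that $f_i=g_{Z(i)}$ for an unknown permutation $Z$. Following Castelli and Cover, we take $Z$ to be uniform. We write $R_k$ for the least probability of error.

We fix the number of labeled samples in each class because, with independently drawn labels and $M\ge3$, two classes may go unseen. The risk is then positive even if $R^*=0$.

## 2. Classification rules with one labeled sample per class

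Let $\mathcal X_1,\dots,\mathcal X_M$ be a Bayes partition, so that $g_c$ is maximal on $\mathcal X_c$. Define

$$W_{jc}=\int_{\mathcal X_c}g_j,\qquad a_c=W_{cc},\qquad e_c=1-a_c,\qquad b_c=\sum_{j\ne c}W_{jc},\qquad q_c=\sum_{j\ne c}W_{jc}^2 .$$

Thus $e_c$ is the mass that component $c$ loses to other regions, $b_c$ is the mass that region $c$ receives from other components, and

$$\sum_c e_c=\sum_c b_c=MR^*\triangleq S. \tag{2}$$

Our upper bounds for $k=1$ all come from one rule.

**Stage 1.** *In each region that contains labeled samples, choose one of them uniformly at random and give its label to the region. The samples left over are as many as the empty regions. Give their labels to the empty regions by a uniformly random bijection.*

**Stage 2.** *Give $X_0$ the label of its region.*

For the analysis, call the labeled sample drawn from $g_j$ *sample $j$*, and let $F(j)$ be its region. The $F(j)$ are independent, with $\Pr\{F(j)=c\}=W_{jc}$. Sample $j$ is a *stray* if $F(j)\ne j$. Let $n$ be the number of strays, so that $En=S$. In region $c$, let $N_c$ count all labeled samples, $N_c^{(j)}$ those other than sample $j$, and $Y_c=N_c^{(c)}$ the strays.

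Let $\nu(c)$ be the sample whose label goes to region $c$, and let $w_c=\Pr\{\nu(c)\ne c\}$. For every value of $Z$, the risk $\tilde R$ of the rule satisfies

$$M(1-\tilde R)=\sum_c E\,W_{\nu(c)c},\qquad \Pr\{\nu(c)=j\}\ge W_{jc}\,E\frac1{1+N_c^{(j)}}. \tag{3}$$

With $u_c=E[1/(1+N_c)]$, it follows that

$$MR_1\le M\tilde R\le S+\sum_c(a_cw_c-q_cu_c). \tag{4}$$

If sample $c$ is not a stray, it is passed over with probability $Y_c/(Y_c+1)\le Y_c/2$. Hence

$$w_c\le e_c+b_c/2. \tag{5}$$

We need a finer count of the mislabeled regions. Condition on $F$, and let $m$ be the number of empty regions. An empty region $c$ is labeled correctly with probability

$$\frac1m\Big(1-\frac1{N_{F(c)}}\Big)\le\frac12, \tag{6}$$

where the inequality holds because $m\ge N_{F(c)}-1$. Let $\Gamma$ be the sum of these probabilities. The conditional expected number of mislabeled regions is

$$L=n+\sum_{c:\,F(c)=c}\frac{Y_c}{Y_c+1}-\Gamma .$$

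Let $n\ge1$. The sum is at most $n/2$. If some stray falls in a region $c$ with $F(c)\neq c$, the sum is at most $(n-1)/2$. Otherwise the empty regions are exactly the $n$ regions left by the strays, every stray shares its region, and $\Gamma\ge1/2$. If all the strays lie in one region, the sum and $\Gamma$ both equal $n/(n+1)$. Therefore

$$L\le\frac{3n-1}{2}\ \text{ if } n\ge1,\qquad L=n\ \text{ if all strays lie in one region.} \tag{7}$$

Our lower bounds use *step problems*. Given an invertible stochastic matrix $W$ with $W_{cc}\ge W_{jc}$ for all $j,c$, let $g_j=W_{jc}$ on $\mathcal X_c=[c-1,c)$. These densities are linearly independent, so their mixtures are identifiable. Let $P_{ij}$ be the posterior probability that $Z(i)=j$ given the labeled samples. The optimal rule chooses the most probable label, and so

$$M(1-R_k)=\sum_c E\max_i\sum_jP_{ij}W_{jc}. \tag{8}$$

## 3. The value of the first sample of each class

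We begin with the bound that holds for all $M$. Let

$$h(b)=\int_0^1e^{-bv}\,dv=\frac{1-e^{-b}}{b},$$

and define $\Phi$ through a parameter $\beta>0$ by

$$t=\sqrt{1+e^{-\beta}-2h(\beta)},\qquad r=\frac{\beta t}{\beta+t},\qquad \Phi(r)=r\Big(2-t+\frac{1-h(\beta)}{\beta}\Big). \tag{9}$$

Here $t^2=1-h(\beta)+\beta h'(\beta)$ has derivative $\beta h''(\beta)>0$. Thus $t$ and $r$ increase from $0$ to $1$, while $\Phi(r)/r$ decreases from $5/2$ to $1$. Put $\Phi(0)=0$ and $\Phi(1)=1$.

**Theorem 1.** *For every $M$ and all class densities,*

$$R^*\le R_1\le\Phi(R^*)\le\tfrac52R^*.$$

*Conversely, every pair $(r,R)$ with $0\le r\le1$ and $r\le R\le\Phi(r)$ is a limit of pairs $(R^*,R_1)$.*

**Proof.** We first show that every region satisfies

$$E\,W_{\nu(c)c}\ge a_c^2\,h(b_c). \tag{10}$$

Drop the subscript $c$ and write $p_j=W_{jc}$. Sums and products run over $j\ne c$. Since $EN^{(j)}\le1+b-p_j$, Jensen's inequality and (3) give

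$$E\,W_{\nu(c)c}\ge a^2E\frac1{1+Y}+\sum_j\frac{p_j^2}{2+b-p_j}. \tag{11}$$

Now $E[1/(1+Y)]=\int_0^1\prod_j(1-vp_j)\,dv$. Replace the factors by $e^{-vp_j}$ one at a time. Since $0\le e^{-x}-1+x\le x^2/2$ for $x\ge0$, we obtain

$$e^{-vb}-\prod_j(1-vp_j)\le\sum_j\frac{v^2p_j^2}{2}\,e^{-v(b-p_j)}.$$

For $d\ge0$, the bound $vd\,e^{-vd}\le1$ gives

$$(2+d)\int_0^1\frac{v^2}{2}e^{-vd}\,dv\le\frac13+\frac14<1 .$$

Hence $h(b)-E[1/(1+Y)]$ is at most the sum in (11), and (10) follows.

The function $a^2h(b)$ is not convex, so we bound it below by a plane. Fix $\beta>0$, and put $s=1-t$ and $\mu=-h'(\beta)$. We claim that

$$a^2h(b)\ge 2sa-s^2-\mu b\qquad(0\le a\le1,\ b\ge0), \tag{12}$$

with equality at $(s,0)$ and at $(1,\beta)$.

Equality at $(s,0)$ is immediate. By the definition of $t$, we have $2s-s^2=h(\beta)+\mu\beta$. For $a=1$, then, (12) says that the convex function $h$ lies above its tangent at $\beta$.

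For general $a$, let $b_0$ solve $h(b_0)=s$. If $b\ge b_0$, the difference of the two sides of (12) is smallest at $a=1$, where it is nonnegative. If $b\le b_0$, it is smallest at $a=s/h(b)$, where it equals

$$s^2+\mu b-s^2/h(b).$$

This is concave in $b$, because $1/h(b)=b/2+(b/2)\coth(b/2)$ is convex. It vanishes at $b=0$ and is nonnegative at $b_0$. This proves (12).

Suppose $R^*>0$, and choose $\beta$ so that $r=R^*$. By (2), (3), (10) and (12), $1-\tilde R$ is at least the value of the plane at $(1-r,r)$. That point is the average of $(1,\beta)$ and $(s,0)$ with weights $t/(\beta+t)$ and $\beta/(\beta+t)$. Hence

$$1-\tilde R\ge\frac{t\,h(\beta)+\beta(1-t)^2}{\beta+t}=1-\Phi(r). \tag{13}$$

The case $R^*=0$ and the inequality $R_1\ge R^*$ are clear.

For the converse, take a step problem with $H$ *absorbing* and $K$ *leaking* components, where $M=H+K$, and let $0<t<1$. An absorbing component puts all its mass on its own region. A leaking component puts mass $1-t$ on its own region and $t/H$ on each absorbing region. Then $R^*=Kt/M$.

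If $n$ leaking regions are empty, the permutations compatible with the data are obtained as follows. Assign each sample in a leaking region to that region's component. Assign one sample in each absorbing region to that region's component. Match the remaining $n$ samples with the empty regions in any order. All these permutations have the same likelihood. Thus $P_{ic}\le1/N_c$ for absorbing $c$, and $P_{ic}\le1/n$ for empty $c$.

In (8), an absorbing region therefore contributes at most

$$E\frac1{N_c}+\frac tH=\int_0^1\Big(1-\frac{vt}{H}\Big)^Kdv+\frac tH\le h\Big(\frac{Kt}{H}\Big)+\frac tH .$$

The occupied leaking regions together contribute $K(1-t)^2$, and the empty ones at most $1-t$. So

$$M(1-R_1)\le H\,h(Kt/H)+K(1-t)^2+1. \tag{14}$$

Take $t$ as in (9), and let $M\to\infty$ with $Kt/H\to\beta$. Then $R^*\to r$, and $R_1\to\Phi(r)$ by (13) and (14).

Finally, place several problems on disjoint supports. The labeled samples show which labels belong to which problem, so both $R^*$ and $R_1$ are averaged with weights proportional to the numbers of classes. The closure of the set of possible pairs is therefore convex. It contains the graph of $\Phi$, including $(0,0)$ and $(1,1)$, and hence everything between that graph and the diagonal. □

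*Interpretation.* When $R^*$ is small, errors arise in three ways. The new sample may stray, which costs $R^*$. The labeled sample of its class may stray, which costs another $R^*$. A labeled sample of another class may intrude and win the tie, which costs $R^*/2$. With few classes there is rarely more than one stray. It leaves a single empty region, which can be labeled by elimination, and this refunds the third cost. With many classes there are many empty regions, and the refund is lost.

The next theorem shows how many classes it takes to lose the factor $2$. Let $C_M$ be the supremum of $R_1/R^*$ over $M$-class problems with $R^*>0$. The *symmetric problem* is the step problem with $W_{jj}=1-r$ and $W_{jc}=r/(M-1)$ for $c\ne j$, where $r<1-1/M$. Its Bayes risk is $r$.

**Theorem 2.** (a) *For fixed $M$ and $r\to0$, the symmetric problem has*

$$R_1=r\Big(2-\frac{M}{M-1}r\Big)+\frac{M-2}{4}\,r^2+O(r^3). \tag{15}$$

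*In particular, $R_1$ can exceed the nearest neighbor bound (1) for every $M\ge3$.*

(b) *$C_M=2$ for $2\le M\le6$, and $C_M>2$ for $M\ge7$.*

(c) *For all $M\ge2$,*

$$\frac52-\frac4{\sqrt M}\le C_M\le\frac52-\frac1{3\sqrt M}.$$

**Proof.** (a) By (8), an optimal rule gives region $c$ a label $i$ that maximizes $P_{ic}$. We check that, for small $r$, Stage 1 does so whenever $m\le2$ regions are empty.

A permutation needs at least $m$ strays to explain the data. Those that need exactly $m$ are the possible outcomes of Stage 1, and they have equal likelihood. As $r\to0$, the posterior therefore tends to the law of the outcome of Stage 1. Under this law, the most probable labels for an occupied region are those of its occupants. For an empty region they are those of the samples in the most crowded regions. In each case these candidates have exactly equal posterior probability for every $r$, by symmetry.

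If $m\le2$, all regions with more than one sample are equally crowded, so Stage 1 always picks a candidate. There are finitely many configurations, and $\Pr\{m\ge3\}=O(r^3)$. Hence $R_1=\tilde R+O(r^3)$.

By (3),

$$\tilde R=r+\Big(1-\frac{Mr}{M-1}\Big)\frac{EL}{M}.$$

We have $L=n$ for $n\le1$. For $n=2$, the formula for $L$ gives $L=2$ if the strays fall in the same region or exchange regions, and $L=5/2$ otherwise. For a given pair of strays, the last case covers $(M-1)(M-2)$ of the $(M-1)^2$ pairs of destinations. Thus

$$EL=Mr+\frac12\binom M2\frac{M-2}{M-1}\,r^2+O(r^3),$$

and (15) follows.

(b) By (15), $C_M\ge2$. The total coefficient of $r^2$ in (15) is $(M^2-7M+2)/(4(M-1))$, which is positive for $M\ge7$. It remains to prove $\tilde R\le2r$ for every problem with $M\le6$, where $r=R^*$.

From (10), the bound $h(b)\ge1/(1+b)$ and the Cauchy–Schwarz inequality,

$$1-\tilde R\ge\frac1M\sum_c\frac{a_c^2}{1+b_c}\ge\frac{(1-r)^2}{1+r}.$$

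This is at least $1-2r$ when $r\ge1/3$. We may therefore assume $r\le1/3$, so that $b_c\le S\le2$ for all $c$.

Let $T$ be the number of unordered pairs of strays that lie in different regions. Unless all strays lie in one region, $T\ge n-1$. So (7) gives $L\le n+T/2$ in all cases. By independence and inclusion–exclusion,

$$2ET=S^2-\sum_c(e_c^2+b_c^2-q_c).$$

Substituting $\sum_cw_c=EL\le S+ET/2$ in (4), we obtain

$$4M(\tilde R-2r)\le S^2-\sum_cG_c,\qquad G_c=e_c^2+b_c^2+4e_cw_c+(4u_c-1)q_c. \tag{16}$$

Fix a region and drop its subscript. Given $Y\ge1$, the region is mislabeled with probability $(Y+e)/(Y+1)$. Given $Y=0$, it is mislabeled with probability at least $e/2$, by (6). In every case the probability is at least

$$\frac{e+Y}{2}-\frac{2+e}{12}\,Y(Y-1).$$

This is clear for $Y\le1$, and for $Y\ge2$ it amounts to $6(Y+e)\le(2+e)Y(Y+1)$. Since $EY=b$ and $EY(Y-1)=b^2-q$,

$$4ew\ge2e^2+2eb-\psi\,(b^2-q),\qquad \psi=\frac{e(2+e)}3\le e.$$

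Jensen's inequality gives $u\ge1/(2+b)\ge1/4$. Also $q\ge b^2/5$, because there are at most five other components. With $y=e+b$, it follows that

$$G\ge2e^2+y^2-\frac{b^2d}{5},\qquad d=4\psi+1-4u. \tag{17}$$

We have $d\le4e$. Moreover,

$$u=\int_0^1\prod_{j=1}^M(1-vW_{jc})\,dv\ge\int_0^1(1-va)(1-vb)\,dv=\frac12+\frac e2-\frac b6-\frac{eb}{3},$$

which gives $d\le\frac23y(1+2e)-1$.

Put $x=\max(e-\frac13,0)$ and $z=\max(y-\frac23,0)$. We claim that

$$\frac{b^2d}{5}\le2x^2+z^2. \tag{18}$$

If $1\le b\le2$, then $b-\frac23\ge b^2/5$, and so

$$z^2=\Big(e+b-\frac23\Big)^2\ge4e\Big(b-\frac23\Big)\ge\frac{4eb^2}{5}\ge\frac{b^2d}{5}.$$

If $b\le1$, use $e\le\frac13+x$ and $y\le\frac23+z$ to get

$$d\le-\frac7{27}+\frac{8x}{9}+\frac{10z}{9}+\frac{4xz}{3}\le3x^2+4z^2 .$$

The last step uses $\frac{8x}9\le\frac19+2x^2$, $\frac{10z}9\le\frac19+3z^2$ and $\frac{4xz}3\le x^2+z^2$. This proves (18).

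Since $r\le1/3$, (17) and (18) give

$$G\ge2e^2+y^2-2(e-r)^2-(y-2r)^2=4r(e+y)-6r^2.$$

Summing with (2) gives $\sum_cG_c\ge6Mr^2$. By (16),

$$\tilde R\le2r+\frac{M-6}{4}\,r^2\le2r .$$

(c) Again write $r=R^*$. We have $\Pr\{n\ge1\}\ge1-e^{-S}\ge S/(1+S)$. Combining (4) first with (7) and then with (5), we obtain

$$M\tilde R\le\frac52S-\frac{S}{2(1+S)},\qquad M\tilde R\le\frac52S-\sum_ce_c^2\le\frac52S-rS.$$

The larger of $r$ and $1/(2+2Mr)$ is at least $1/(3\sqrt M)$, which proves the upper bound.

The lower bound is trivial for $M=2$. For $M\ge3$, use (14) with $K=\lceil M/2\rceil$ and $t=K^{-1/2}$. Since $h(b)\le1-b/2+b^2/6$ and $K\le2H$,

$$\frac{R_1}{R^*}\ge\frac52-t-\frac{Kt}{6H}-\frac1{Kt}\ge\frac52-\frac{7t}{3}\ge\frac52-\frac4{\sqrt M}.\qquad\square$$

Further labeled samples remove the excess risk at rates that do not depend on $M$. Part (b) below has the same form as the bound of Devroye (1981) for the two-class $k$-nearest neighbor rule.

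**Theorem 3.** *The following hold for every $M\ge2$.*

(a) *For all class densities, $R_2\le1.7\,R^*$.*

(b) *For all class densities, $R_k\le(1+7/\sqrt k)R^*$. For each $k$, some problem has $R_k\ge(1+1/(8\sqrt k))R^*>0$.*

(c) *If $e_c\le\varepsilon<1/2$ for all $c$, then $R_k-R^*\le(k+1)\,[4\varepsilon(1-\varepsilon)]^k$. The base of the exponential cannot be reduced.*

**Proof.** We use the majority vote studied by Rigollet (2007) and Dan et al. (2018). Let $n_{jc}$ be the number of labeled samples from $g_j$ in region $c$. Choose $\nu(c)$ uniformly among the indices $j$ that maximize $n_{jc}$. With $D_c=a_c-W_{\nu(c)c}\ge0$,

$$M(R_k-R^*)\le\sum_cED_c .$$

When the region is fixed, we write $p_j=W_{jc}$ and $y=e+b$ as before.

(a) For $j\ne c$, the conditional probability that $\nu(c)=j$ is at most $p_j^2+p_j(1-p_j)=p_j$ if $n_{cc}=1$. It is at most $p_j^2/2$ if $n_{cc}=2$. Hence

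$$ED\le ae^2+\sum_{j\ne c}(a-p_j)\Big(2ae\,p_j+\frac{a^2p_j^2}{2}\Big)\le\frac e4+\Big(\frac8{27}+\frac18\Big)b .$$

Sum over $c$, using (2) and $\frac14+\frac8{27}+\frac18<0.7$.

(b) Since $n_{\nu(c)c}\ge n_{cc}$, we have $D^2\le2\sum_{j=1}^M(n_{jc}/k-W_{jc})^2$. Thus $ED^2\le2y/k$ and $ED\le\sqrt{2y/k}$. If $D>0$, then $D\ge a-b=1-y$, so $D\le D^2+yD$ always. Using this last inequality when $y\le1$, and $\sqrt y\le y$ otherwise, we get

$$ED\le y\big(2/k+\sqrt{2/k}\big).$$

The upper bound follows from $\sum_cy_c=2S$ and $4+\sqrt8<7$.

For the lower bound, take the symmetric two-class problem with $r=\frac12-\delta$ and $\delta=1/(4\sqrt k)$. By (8), $R_k-R^*$ is $2\delta$ times the least probability of error in deciding $Z$. That probability is at least one quarter of the squared Bhattacharyya coefficient of the two laws of the labeled samples. It is therefore at least $\frac14(1-4\delta^2)^{2k}\ge\frac18$. Hence $R_k-R^*\ge\delta/4\ge R^*/(8\sqrt k)$. Adding $M-2$ classes on disjoint supports leaves $R_k/R^*$ unchanged.

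(c) If $\nu(c)\ne c$, then either $n_{cc}=0$ or $n_{jc}\ge\max(n_{cc},1)$ for some $j\ne c$. The first event has probability at most $\varepsilon^k\le[4\varepsilon(1-\varepsilon)]^k$.

Let $B\sim\mathrm{Bin}(k,1-\varepsilon)$ be independent of the data. The count $n_{cc}$ is independent of $n_{jc}$ and stochastically at least $B$. The samples from $g_j$ occupy at most $k$ regions. So, for each $j$,

$$\sum_{c\ne j}\Pr\{n_{jc}\ge\max(n_{cc},1)\}\le k\Pr\{k-n_{jj}\ge B\}\le k\Pr\{\mathrm{Bin}(2k,\varepsilon)\ge k\}.$$

By Chernoff's bound this is at most $k[4\varepsilon(1-\varepsilon)]^k$. Summing, and using $D_c\le1$, proves the inequality.

In the symmetric two-class problem with $r=\varepsilon$, ties alone give $R_k-R^*\ge\frac12(1-2\varepsilon)\binom{2k}{k}[\varepsilon(1-\varepsilon)]^k$, which has the same exponential rate. □

## 4. Discussion and conclusions

The agreement that Castelli and Cover noticed does not extend beyond two classes. With one labeled sample per class, the nearest neighbor bound fails at three classes and the factor $2$ fails at seven. The sharp bound for an unrestricted number of classes is $R_1\le\Phi(R^*)$. Expanding (9) at its two ends gives

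$$\Phi(r)=\frac52r-\Big(1+\frac1{\sqrt6}\Big)^2r^2+O(r^3)\quad(r\to0),\qquad 1-\Phi(r)\sim\frac{(1-r)^2}{2}\quad(r\to1).$$

The bound is approached when some classes only lose samples and the others only receive them. The symmetric problem, which attains (1) for the nearest neighbor rule, is not the worst case here. By (10) its risk is at most $1-(1-r)^2h(r)=\frac52r-\frac{13}{6}r^2+O(r^3)$, which is less than $\Phi(r)$ for small $r>0$.

The upper bounds in Theorems 1 and 2 use neither the densities nor the optimality of the partition. Take any partition into $M$ regions that is independent of the labeled samples, such as a clustering of finitely many unlabeled ones. If its error under the best one-to-one labeling is $r$, the two-stage rule has risk at most $\Phi(r)$, and at most $2r$ when $M\le6$. Identifiability is not needed for this. By (14), full knowledge of the components cannot improve the guarantee $\Phi$.

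Some balance among the classes is needed. Suppose the components have weights $\eta_c$ with $\max_c\eta_c/\min_c\eta_c\le\rho$. Applying (5) to the corresponding Bayes partition gives

$$R_1\le\sum_c\eta_c(e_c+w_c)\le\Big(2+\frac\rho2\Big)R^*.$$

This factor is also sharp. Give the leaking components weight $\eta$ and the absorbing ones weight $\rho\eta$, with $H=K$ and $t=K^{-1/2}$. Then $R^*=\eta Kt$, and the proof of (14) gives $1-R_1\le\rho\eta Kh(t)+\eta K(1-t)^2+\eta$. Hence $R_1/R^*\to2+\rho/2$ as $K\to\infty$.

For equally likely classes, only the first sample of each class can leave the risk above $2R^*$. If the Bayes rule errs with probability at most $\varepsilon<1/2$ on every class, later samples keep their exponential value, and the worst exponent is the two-class exponent of Castelli and Cover for the symmetric problem. We have not determined the exact value of $C_M$ for $M\ge7$, or the analogue of $\Phi$ for $k\ge2$.
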